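# On the worst-case complexity of interior Newton methods for quadratic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for interior Newton methods that use no barrier parameter. For the two algorithms of Coleman and Liu, with any admissible parameters and all large $n$, we construct problems in $2n+2$ variables that require $2^{2^{\Omega(n)}}$ iterations to reach accuracy $2^{-O(n)}$, and convex problems that require $n^{n-1}$. The data and the specially chosen starting points have polynomial bit size, and the assumptions of the global convergence theorem hold. We also treat the Coleman–Li Newton direction for strictly convex bound-constrained problems, with inactive trust region. If the number of reflections per step is fixed, the iteration count is unbounded in a fixed dimension at condition number below 7. With unlimited reflections and exact line search, its worst case lies between $\Omega(\kappa)$ and $O(\kappa^2)$ per halving of the error, where $\kappa$ is the condition number.

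**Key words.** quadratic programming – interior method – Newton method – trust-region method – reflective path – lower bound

## 1. Introduction

We study the number of iterations needed to solve, locally, the quadratic program

$$\min_x\Big\{q(x)=\tfrac12x^THx+c^Tx\Big\}\quad\text{subject to } Ax=b,\ x\ge0, \tag{1}$$

where $H$ is symmetric and may be indefinite.

Interior methods for (1) are of two kinds. Those guided by a barrier or potential function come with complexity bounds. For example, Ye [20] finds an $\epsilon$-KKT point of a nonconvex problem in time polynomial in the input size and $1/\epsilon$. The others use only a diagonal scaling. They include affine scaling [17, 19] and the interior Newton methods, which are derived from the complementarity equations. Coleman and Li [4–6] developed the latter for bound constraints. Their work and [3] underlie the trust-region-reflective solvers of MATLAB and SciPy.

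Coleman and Liu [7] extended the approach to (1). Under nondegeneracy assumptions they proved global convergence to a second-order point, with a fast local rate. They also observed iteration counts that hardly depend on size or conditioning. We know of no worst-case analysis of these algorithms. The CLS-hardness of computing KKT points [9, 13] is conditional and says nothing about convex problems. It also leaves room for a bound of $2^{O(n)}$, the cost of enumerating all faces.

We show that the algorithms of [7] can be far slower than that enumeration. From suitable starting points of polynomial bit size, both need a *doubly exponential* number of iterations on nonconvex problems over a cube. On convex problems they can need $n^{n-1}$. The cause is the step rule that gives fast local convergence. While the iterates wait near one vertex for a variable to leave its bound, the other variables approach their bounds much faster, and the next wait must undo this.

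We then consider the sign-dependent scaling of Coleman and Li, on strictly convex bound-constrained problems and with inactive trust region. With a fixed number of reflections per step, the iteration count is not bounded by any function of the dimension, the condition number $\kappa$ and the relative accuracy, whatever the step lengths. Unlimited reflections remove this defect, but with exact line search $\Omega(\kappa)$ iterations can still be needed in dimension five. A related example gives $\Omega(\sqrt\kappa)$ for the projected Newton method [2].

Several ideas have precedents. Long paths near the boundary go back to [12, 14]. Growing waiting times occur near heteroclinic cycles [10] and for gradient descent near saddle points [8]. A doubly exponential bound for learning dynamics in potential games appears in [1]. Our Lemma 3 is a variant of the local search constructions in [15, 16]. Short truncated steps are a known difficulty of interior Newton methods [11], and Sect. 4 follows [18] in treating a whole class of step rules at once.

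The paper has the following plan. Sect. 2 recalls the basic algorithm of [7], and Sect. 3 proves the lower bounds for it. Sects. 4 and 5 give lower and upper bounds for the Coleman–Li scaling. Sect. 6 has concluding remarks. The Appendix covers the modified algorithm of [7].

Superscripts count iterations, and a superscript $+$ marks the next iterate. We write $e=(1,\dots,1)^T$, $t_+=\max(t,0)$, $X=\mathrm{diag}(x)$, and similarly for other vectors. The norm is Euclidean and arithmetic is exact.

## 2. The basic algorithm

### 2.1. Algorithm Interior-Newton

The parameters are $0<\delta_l<\delta_u$, $\ \gamma,\tau_\rho\in(0,1)$ and $\tau_\alpha\in(1,2)$. At an interior point $x$, let $w$ minimize $\|X^{1/2}(\nabla q+A^Tw)\|$. Put $g=\nabla q+A^Tw$ and

$$\psi(\Delta)=\nabla q^T\Delta+\tfrac12\Delta^T(H+X^{-1}|G|)\Delta .$$

The direction $\Delta_{tr}$ minimizes $\psi$ subject to $A\Delta=0$ and $\|X^{-1/2}\Delta\|\le\delta$. The direction $\Delta_g$ minimizes $\psi$ over the multiples of $Xg$ in the same region. The radius $\delta\in[\delta_l,\delta_u]$ may be chosen freely in each iteration.

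For any multiplier $w$, let $\tilde x_i=x_i$ if $(\nabla q+A^Tw)_i\ge0$, and $\tilde x_i=-1$ otherwise. The residual

$$r(x,w)=\|\tilde X(\nabla q+A^Tw)\|$$

vanishes exactly at KKT pairs. Define

$$\theta=\frac{r+|\psi(\Delta_{tr})|}{1+r+|\psi(\Delta_{tr})|}.$$

Each direction gets the step length $\alpha=\min(\tau_\alpha,\rho\beta)$, where $\beta$ is the step to the boundary and $\rho=\max(\tau_\rho,1-\theta)$. For $\Delta_g$, the value of $\theta$ from the previous iteration is used. The algorithm takes the step $\alpha_{tr}\Delta_{tr}$ if $\psi(\alpha_{tr}\Delta_{tr})\le\gamma\psi(\alpha_g\Delta_g)$, and the step $\alpha_g\Delta_g$ otherwise.

By this rule and [7, Lemma 1, Eq. (40)], the step $\Delta$ that is taken satisfies

$$\psi(\Delta)\le\psi(\alpha_{tr}\Delta_{tr})\le\min\{\alpha_{tr}^2,\ \alpha_{tr}(2-\alpha_{tr})\}\,\psi(\Delta_{tr}). \tag{2}$$

Global convergence is proved in [7] under three assumptions:

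**(A1)** The initial level set is compact.

**(A2)** $AXA^T$ is nonsingular on that set.

**(A3)** Strict complementarity holds at every feasible point satisfying $X(\nabla q+A^Tw)=0$ for some $w$.

### 2.2. The algorithm on a cube

Let $B=16n$ and $W=2^B$. Let $F(x_1,\dots,x_n)$ be a quadratic. We call $F$ *admissible* if the absolute values of the entries of $\nabla^2F$ and $\nabla F(0)$ sum to at most $W$. We add a coordinate $x_0$ and consider

$$\min\ q=W^{-2}\big(F(x_1,\dots,x_n)+W^6x_0\big)\quad\text{subject to } x+y=e,\ \ x,y\ge0. \tag{3}$$

This problem has the form (1), with $2n+2$ variables, and satisfies (A1) and (A2). The coordinate $x_0$ matters only in the Appendix.

The factor $W^{-2}$ affects the basic algorithm only through $\theta$. In Sect. 3 and the Appendix we therefore omit it from $\psi$ and $g$. We write $h$ and $H$ for the gradient and Hessian of $F+W^6x_0$, and put

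$$v_i=x_iy_i,\qquad \varrho_i=x_i^2+y_i^2\in[\tfrac12,1].$$

The multiplier is $w_i=-x_ih_i$, so the components of $g$ belonging to $x_i$ and $y_i$ are $y_ih_i$ and $-x_ih_i$. A step has the form $(d,-d)$. The trust region is $\sum d_i^2/v_i\le\delta^2$, and

$$\psi(d)=h^Td+\tfrac12d^THd+\tfrac12\sum_i\varrho_i|h_i|\,d_i^2/v_i. \tag{4}$$

A gradient step is $d=-tVh$ with $t>0$. The trust-region direction satisfies, for some $\lambda\ge0$,

$$(\varrho_i|h_i|+\lambda)\,d_i=-v_i\big(h_i+(Hd)_i\big)\quad\text{for every } i. \tag{5}$$

These formulas are unchanged when $x_i$ and $y_i$ exchange roles.

## 3. Lower bounds for Algorithm Interior-Newton

### 3.1. Forced paths

Let $z^0,\dots,z^{N+1}$ be successively adjacent vertices of $[0,1]^n$. For a given $j\le N$, reflect and renumber the coordinates so that $z^j=0$ and $z^{j+1}=e_1$. We call these the *coordinates of stage $j$*. The path is *forced* if, for every $j\le N$ and in these coordinates,

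$$h_i(0)\ge1\ \ (i\ne1),\qquad H_{11}\ge0,\qquad h_1\le-\max(1,H_{11})\ \text{ on }[0,e_1]. \tag{6}$$

Thus exactly one edge descends from $z^j$.

If $j<N$, we give the number 2 to the coordinate that moves in stage $j+1$. It differs from coordinate 1, since $h_1(e_1)<0$. Applying (6) at $z^{j+1}$ gives

$$h_2(e_1)\le-1,\qquad H_{21}\le-2,\qquad h_i(e_1)\ge1\ \ (i\ne1,2). \tag{7}$$

Below, $F$ is admissible, the path is forced, and $n$ is large. The positive constants $c$ and $C$, and those in $O(\cdot)$, depend only on the parameters of the algorithm. Put $\epsilon=W^{-7}$. The *depth* of a number $t\in(0,1)$ is $\log_W(1/t)$.

### 3.2. Waiting at a vertex and crossing an edge

**Lemma 1.** *If $x_i\le\epsilon$ for every $i$, in the coordinates of stage $j$, then*

$$\tfrac32x_1\le x_1^+\le3x_1,\qquad x_i^+\le W^{-1/2}x_i\quad(i\ne1).$$

*Proof.* Each $h_i$ is within $W\epsilon$ of its value at the vertex. Hence $|h_i|\ge\frac12$, and only $h_1$ is negative. Since $\|V^{1/2}HV^{1/2}\|\le W\epsilon$, the function (4) is strictly convex.

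Its minimizer $d$ satisfies (5) with $\lambda=0$. This gives $\|d\|_\infty\le3\epsilon$, and then

$$d_i=-\mathrm{sgn}(h_i)\,x_i\,(1+O(W\epsilon)).$$

So $\sum d_i^2/v_i\le3(n+1)\epsilon<\delta_l^2$. Thus $d$ is the trust-region direction, and $\beta=1+O(W\epsilon)$.

A pair $(x_i,y_i)$ with $h_i>0$ contributes at most $2\epsilon h_iW^{-2}$ to $r$. Therefore

$$\theta\le W^{-2}\big(W+O(\epsilon W^6)\big)\le2/W,$$

and $\alpha_{tr}=1+O(1/W)$. It follows that

$$\psi(\alpha_{tr}d)=\alpha_{tr}(2-\alpha_{tr})\psi(d)\le\gamma\psi(d)\le\gamma\psi(\alpha_g\Delta_g).$$

The trust-region step is taken. It multiplies $x_1$ by $2+O(1/W)$ and every other $x_i$ by $O(1/W)$. □

**Lemma 2.** *Let $j<N$. Suppose that $\epsilon<x_1<1-\epsilon$ and that every other $x_i$ has depth at least $TB/4$, where $T\ge B$. Then $x_1\ge1-\epsilon$ after $O(B)$ iterations. Up to and including that iterate, every other $x_i$ has depth at least $TB/16$.*

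*Proof.* Consider an iteration at which $\epsilon<x_1<1-\epsilon$ and all other coordinates have depth at least $B$. Every trial step has $|d_i|\le2\delta_uW^{-B/2}$ for $i\ne1$. We call a quantity *negligible* if it is $O(W^{10-B/2})$. Up to negligible errors, $h$ equals its value at $x_1e_1$, and $(Hd)_i=H_{i1}d_1$. Also $v_1\ge\epsilon/2$.

By (4) and $H_{11}\ge0$, every trial step satisfies

$$\psi(d)\ge-|h_1|d_1-\text{(negligible)}. \tag{8}$$

Now let $d$ be the trust-region direction. Compare it with $\min(\delta_l,\frac12)\,v_1e_1$, and use $H_{11}\le2|h_1|$ and $v_1\le\frac14$. This gives $\psi(d)\le-c|h_1|v_1$, so $d_1\ge cv_1$ by (8). Equation (5) for $i=1$ gives $d_1\le3v_1$.

Next we show that $d$ is not blocked early. For $i\ne1,2$, (6) and (7) give

$$h_i(x_1e_1)\ge\max(1,H_{i1}x_1).$$

Since $0<d_1\le3x_1$, we have $h_i+(Hd)_i\le5h_i$, and (5) gives $d_i\ge-10x_i$. For $i=2$, (7) and $d_1\ge cv_1$ give $(Hd)_2<0$. Then (5) gives $d_2\ge-2x_2$. Finally $d_1\le3y_1$. Hence $\beta\ge1/10$ and $\tau_\rho/10\le\alpha_{tr}\le\tau_\alpha$.

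By (2) and (8), whichever step is taken,

$$x_1^+-x_1\ge c\,x_1(1-x_1). \tag{9}$$

So $\log(x_1/y_1)$ increases by a constant in each such iteration. There can be only $O(\log(1/\epsilon))=O(B)$ of them in succession.

It remains to bound the growth of $x_i$ for $i\ne1$. In a gradient step, feasibility of $y_1$ forces $t\le2/\epsilon$. Thus $x_i$ grows by a factor of at most $1+2W/\epsilon$. In a trust-region step with $|h_i|\ge\epsilon^2$, (5) bounds the factor by $5+4W/\epsilon^2$. Both bounds are below $W^{16}$.

The case $|h_i|<\epsilon^2$ requires $i=2$. It occurs at most once, because by (7) and (9) each iteration decreases $h_2$ by at least $c\epsilon>2\epsilon^2$. In that iteration

$$x_2^+\le x_2+2\delta_u\sqrt{x_2}\le W\sqrt{x_2}.$$

So each depth is halved at most once, and otherwise drops by $O(B)$ in total. It stays above $TB/8-CB\ge TB/16\ge B$. By induction, the condition on the depths assumed at the start of the proof holds throughout. □

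**Theorem 1.** *Fix the parameters of Algorithm Interior-Newton and let $n$ be sufficiently large. Let $F$ be admissible, with a forced path $z^0,\dots,z^{N+1}$. Apply the algorithm to (3) from any interior point with $\|x^0-(0,z^0)\|_\infty\le W^{-B}$. Then, for every $k\le n^N$ and every $w$,*

$$r(x^k,w)\ge W^{-3}/16,\qquad q(x^k)\ge\min q+W^{-2}/2. \tag{10}$$

*Proof.* Put $T_j=Bn^j$. We claim that stage $j$ begins at an iterate with all $x_i\le\epsilon$ and with $x_1$ of depth at least $T_j$. This is true for $j=0$.

By Lemma 1, the number of iterations until $x_1>\epsilon$ is finite and at least

$$(T_j-7)B/\log_23\ge T_jB/2.$$

We call these iterations the *wait*. After the wait, $x_1\le3\epsilon$, and every other coordinate has depth at least $T_jB/4$. If $j<N$, Lemma 2 then describes the *crossing*. It ends within $\epsilon$ of $z^{j+1}$, with $x_2$ of depth at least $T_jB/16=T_{j+1}$. This proves the claim. The wait of stage $N$ alone lasts more than $n^N$ iterations.

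We verify (10) up to the end of that wait. For any $w$, the components of $\nabla q+A^Tw$ belonging to $x_i$ and $y_i$ differ by $W^{-2}h_i$. Hence $r\ge W^{-2}y_i|h_i|/2$ whenever $h_i<0$. If $y_1\ge1/(4W)$, take $i=1$. Otherwise $h_2\le-\frac12$ by (7), and we take $i=2$. This gives the first inequality.

The iterates are within $\epsilon$, in each coordinate, of the path from $z^0$ to $z^N$. The function $F$ decreases along this path, and $F(z^{N+1})\le F(z^N)-1$. This gives the second inequality. □

### 3.3. A long forced path

We use variables with values $\pm1$, called *spins*. For a multilinear function, the *field* of a spin is the corresponding partial derivative. A spin is *unstable* if its sign is opposite to that of its field.

We define functions $\Phi_m(\,\cdot\,;\sigma,\eta)$ of $6m+1$ spins and two inputs $\sigma,\eta$. Each has a *head* spin and a *tail* spin. The inputs enter only through the terms $a_m\sigma\cdot\text{head}+\eta\cdot\text{tail}$.

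Let $a_0=2$ and $\Phi_0=(2\sigma+\eta)S$, where the single spin $S$ is both head and tail. For $m\ge1$, write $a=a_{m-1}$ and set $a_m=3a+4$. Introduce new spins $P_1,Q_1,P_2,Q_2,P_3,Q_3$, with head $P_1$ and tail $Q_3$, and let

$$\begin{aligned}\Phi_m={}&(3a+4)\sigma P_1+(2a+3)Q_1(P_1+P_2)+(a+2)Q_2(P_2+P_3)+Q_3(P_3+\eta)\\&+\Phi_{m-1}(\,\cdot\,;\ P_1-P_2+P_3,\ Q_1-Q_2+Q_3).\end{aligned}$$

For fixed inputs, this is a multilinear quadratic.

**Lemma 3.** *Let $\sigma,\eta\in\{\pm1\}$.*

*(i) If all spins equal $\sigma$, none is unstable.*

*(ii) Let $\eta=-\sigma$, and start with all spins equal to $-\sigma$. Then exactly one spin is unstable, and this remains true as unstable spins are flipped, until all spins equal $\sigma$. This takes $4\cdot3^m-3$ flips. The tail flips only at the last of them.*

*In all these states, every field is a nonzero integer.*

*Proof.* The case $m=0$ is clear. Let $m\ge1$, and let $S$ and $U$ be the head and tail of $\Phi_{m-1}$. The fields of $P_1,P_2,P_3$ are

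$$(3a+4)\sigma+(2a+3)Q_1+aS,\qquad(2a+3)Q_1+(a+2)Q_2-aS,\qquad(a+2)Q_2+Q_3+aS.$$

They always have the signs of $\sigma,Q_1,Q_2$, respectively. The fields of $Q_1,Q_2,Q_3$ are the odd integers

$$(2a+3)(P_1+P_2)+U,\qquad(a+2)(P_2+P_3)-U,\qquad P_3+\eta+U.$$

Part (i) follows by induction. For (ii) we may take $\sigma=1$, by symmetry. The fields above give the following sequence.

1. $P_1$ flips, and the inputs of $\Phi_{m-1}$ become $(1,-1)$. The old spins run through (ii). Then $U=1$, and $Q_1$ flips.
2. $P_2$ flips, and the inputs become $(-1,1)$. The old spins run through (ii). Then $U=-1$, and $Q_2$ flips.
3. $P_3$ flips, and the inputs become $(1,-1)$. The old spins run through (ii). Then $U=1$, and $Q_3$ flips.

During each run of the old spins, $U$ is constant until the last flip, so no new spin is unstable. Outside these runs, the old spins are stable by (i). The number of flips satisfies $N_m=3N_{m-1}+6$, with $N_0=1$. □

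**Theorem 2.** *Fix the parameters of Algorithm Interior-Newton. For all large $m$ and $n$, there are problems (3) satisfying* (A1)–(A3) *with the following properties.*

*(i) With $n=6m+1$, (10) holds for all $k\le n^{3^m}$.*

*(ii) With a convex objective, (10) holds for all $k\le n^{n-1}$.*

*Each coefficient has $O(n)$ bits, and each coordinate of the starting point has $O(n^2)$ bits.*

*Proof.* For (i), take $F(x)=-\Phi_m(2x-e;1,-1)$. It has $H_{ii}=0$. By Lemma 3, it has a forced path with $N=4\cdot3^m-4\ge3^m$. At the vertices of this path, all partial derivatives have absolute value at least 2.

For (ii), put $p_i=400^{\,n-i}$ and

$$F(x)=\sum_{i=1}^n\tfrac12p_ix_i^2-6p_1x_1+\sum_{i=2}^n(2-8p_ix_{i-1})\,x_i.$$

Scaling the Hessian to unit diagonal gives a tridiagonal matrix with off-diagonal entries $-0.4$. So $F$ is strictly convex. Let $z^j=e_1+\dots+e_j$. On the edge $[z^j,z^{j+1}]$ we have $h_{j+1}\le-5p_{j+1}$. At $z^j$ we have $h_i\le-5p_i$ for $1\le i\le j$, and $h_i=2$ for $i>j+1$. So the path is forced, with $N=n-1$.

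In both cases $F$ is admissible and the path remains forced if we add any vector in $[0,1)^n$ to the linear term. We use this freedom to obtain (A3).

A violation of (A3) is a point where $h_i=0$ for all the free coordinates of some face and for one more coordinate. For a given face and extra coordinate, these equations outnumber the unknowns. They therefore confine the linear term to a hyperplane. There are at most $n3^n$ such hyperplanes. They cannot cover a grid with $n3^n+1$ values in each coordinate, so we choose the perturbation from such a grid. Now apply Theorem 1. □

In (i) the accuracy in (10) is only $2^{-O(n)}$. The iteration count is thus exponential in a positive power of the inverse accuracy, whereas the bound in [20] is polynomial in it.

## 4. Lower bounds for the Coleman–Li scaling

We now minimize a strictly convex quadratic $q$ subject to $x_i\ge0$ for $i\in\mathcal I$. The other variables are free. Let $g=\nabla q$, and let $q^*$ be the minimum value. For $i\in\mathcal I$ with $g_i\ge0$, put $v_i=x_i$ and $\omega_i=g_i/x_i$. Otherwise put $v_i=1$ and $\omega_i=0$. The Newton direction of [4–6] is

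$$d=-(H+\Omega)^{-1}g,\qquad\Omega=\mathrm{diag}(\omega). \tag{11}$$

It is also the trust-region direction once the radius exceeds $\|V^{-1/2}d\|$. In our examples this norm is bounded independently of the large parameters $\Lambda$ and $K$.

The *reflective path* is $x(\alpha)=x+\alpha d+p(\alpha)$, where

$$p_i(\alpha)=2(-x_i-\alpha d_i)_+\ \ (i\in\mathcal I),\qquad p_i(\alpha)=0\ \ (i\notin\mathcal I).$$

Coordinate $i$ is *reflected* if $p_i(\alpha)>0$. A *gradient step* moves to $x-tVg$ with $t\ge0$. All iterates are required to be strictly feasible.

### 4.1. A fixed number of reflections

Given $\nu\ge0$, let $m=3\nu+1$ and $\Lambda\ge1$. Consider

$$q=\tfrac12\Big[\sum_{i=1}^m(u_i+1)^2+R^2+(\zeta+\Lambda)^2\Big],\qquad R=4m-z-\frac1m\sum_{i=1}^m u_i, \tag{12}$$

with $u\ge0$, $\zeta\ge0$ and $z$ free. The Hessian does not depend on $\Lambda$. Its condition number is at most $((1+\sqrt5)/2)^4<7$. The solution is strictly complementary.

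**Theorem 3.** *Start at a strictly feasible point of (12) with $\sum u_i\le1/16$, $R=4m$ and $\zeta\le1/(16\Lambda)$. Let each iteration be a gradient step, or a step along the reflective path in which at most $\nu$ coordinates are reflected. Then, whatever the step lengths,*

$$q(x^k)-q^*>\tfrac12\big(q(x^0)-q^*\big)\quad\text{for all }k\le\Lambda/(64m).$$

*Proof.* Put $U=\sum u_i$. We show by induction that $U\le\frac18$ and $3m\le R\le4m$. These bounds imply $g_i=1+u_i-R/m<0$, so $\omega_i=0$ for every $u_i$.

Since $z$ is free, (11) gives $d_i=-(1+u_i)\in[-2,-1]$, and $d$ changes $R$ at the rate $-R$. Along the path, at least $2\nu+1$ of the $u_i$ decrease at rate at least 1. At most $\nu$ increase, each at rate at most 2. Thus a step of length $\alpha$ decreases $U$ by at least $\alpha$. It decreases $R$ by at most $(4m+2)\alpha$.

In a gradient step, $\zeta^+>0$ forces $t<1/\Lambda$. Such a step increases $U$ by at most $4m/\Lambda$ and decreases $R$ by at most $8m/\Lambda$.

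After at most $\Lambda/(64m)$ iterations we therefore have $U+\sum\alpha\le\frac18$, and

$$0\le4m-R\le(4m+2)/8+1/8\le m.$$

This completes the induction. The error is at least $R^2/2\ge4.5m^2$, and the initial error is below $8m^2+1$. □

For $\nu=0$ this is a problem in three variables, and the bound is exponential in the bit length of $\Lambda$.

### 4.2. Unlimited reflections

The next example defeats any number of reflections. Let

$$q=\tfrac12\big[(u_1+1)^2+(u_2+2)^2+R^2+K\ell^2+(\zeta+K^3)^2\big], \tag{13}$$

where $R=3-z-u_1-u_2$ and $\ell=u_1-u_2-y$. The constraints are $u_1,u_2,\zeta\ge0$, and $y,z$ are free. The condition number is $\Theta(K)$. With $w=K\ell$,

$$g_1=1+u_1-R+w,\qquad g_2=2+u_2-R-w. \tag{14}$$

For $R$ near 3 and small $u$, the sum $g_1+g_2$ is negative whatever the value of $w$. So at least one $u_i$ is always treated as free, and its Newton step runs into its bound.

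Put $\varphi(\alpha)=q(x(\alpha))$ and fix $\sigma\in(0,1)$. We allow three kinds of steps, provided that they do not increase $q$:

(a) gradient steps;

(b) steps to $x+\alpha d$, without reflection;

(c) steps to $x(\alpha)$ such that a one-sided derivative satisfies $\varphi'(\beta)\ge\sigma\varphi'(0)$ for some $\beta\in(0,\alpha]$.

The Wolfe conditions, the Goldstein conditions and exact line search each imply the condition in (c).

**Theorem 4.** *Start (13) at $u_1=u_2=1/K$, $R=w=3$, $\zeta=K^{-6}$. There is $c>0$, depending only on $\sigma$, such that for large $K$ any sequence of steps (a)–(c) satisfies*

$$q(x^k)-q^*>\tfrac12\big(q(x^0)-q^*\big)\quad\text{for all }k\le c\sqrt K.$$

*If the left derivative satisfies $\varphi'(\alpha)\le|\varphi'(0)|$ in every step (c), as it does for exact line search, the same holds for all $k\le cK$.*

*Proof.* Let $k\le K$. The symbol $o(1)$ refers to $K\to\infty$. The initial error is $4.5+o(1)$, so $|w|\le\sqrt{10K}$ at every iterate.

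A gradient step has $t<K^{-3}$. It changes $x$ by $O(K^{-5/2})$, and $w,g_1,g_2$ by $O(K^{-3/2})$. All gradient steps together therefore change these quantities by $o(1)$.

Let $P$ be the sum of $p_1(\alpha)+p_2(\alpha)$ over the steps taken so far. Let $S$ be the sum of their lengths $\alpha$, gradient steps excluded. Fix a small $\eta>0$ depending on $\sigma$. We prove by induction that, as long as $P\le\eta$,

$$u_1+u_2+S\le P+o(1),\qquad|3-R|\le4P+o(1),\qquad w^2/K\le24P+o(1), \tag{15}$$

$$\max(g_1,g_2)\ge1-\sigma-o(1). \tag{16}$$

The $o(1)$ terms come only from the starting point and the gradient steps.

Consider a step (b) or (c). By (14)–(16), the indices 1 and 2 can be named $j$ and $f$ so that $g_j\ge(1-\sigma)/2$ and $g_f<0$. Since $y$ and $z$ are free, (11) gives

$$d_f=-(f+u_f),\qquad d_j=-\frac{(j+u_j)u_j}{u_j+g_j},$$

$$R^+=(1-\alpha)R-p_1-p_2,\qquad w^+=(1-\alpha)w+K(p_1-p_2).$$

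For small $\eta$ we have $|d_j|\le\frac12$. Hence $p_j\le\alpha$, while $p_f\ge2(\alpha-u_f)$. Therefore

$$\alpha-2u_f\le p_f-p_j\le(2+\alpha)\sqrt{10/K},$$

which gives $\alpha=O(\eta)$. The variable $u_j$ reaches its bound only for $\alpha\ge(1-\sigma)/6$, and $\zeta$ only for $\alpha>1$. So only $u_f$ can be reflected, and

$$p_f\le(|w|+|w^+|)/K. \tag{17}$$

Now $u_1+u_2$ changes by at most $p_f-\alpha$. This preserves the first two bounds in (15). The third follows from the second, since $q$ does not increase.

We turn to (16). In a step (b),

$$g_j^+=(1-\alpha)g_j+\alpha\,\frac{(j+u_j)g_j}{u_j+g_j}\ge\min(1,g_j).$$

For a step (c), put $D=-g^Td=-\varphi'(0)$. Then

$$D=R^2+(f+u_f)^2+O(\eta)\in[8,16].$$

We have $(Hd)_f=|g_f|$ and $0\le d^THd\le D$. Writing $g(\beta)$ for the gradient at $x(\beta)$, we obtain, for $\beta\le\alpha$,

$$\varphi'(\beta)=-D+\beta\,d^THd+p_f(\beta)|g_f|+g_f(\beta)\,p_f'(\beta). \tag{18}$$

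The two middle terms are nonnegative. By (14), (15) and (17), they are $O(\eta)$. So the condition in (c) requires

$$g_f(\beta)\,p_f'(\beta)\ge7(1-\sigma).$$

Thus $u_f$ has been reflected and $p_f'(\beta)=2|d_f|\in[2,5]$, which gives $g_f(\beta)\ge1-\sigma$. The function $g_f(\beta)=(1-\beta)g_f+p_f(\beta)H_{ff}$ is increasing. Hence $g_f^+\ge1-\sigma$, and the induction is complete.

By (17), $P$ grows by at most $7/\sqrt K$ per iteration. So $P\le\eta$ for $k\le c\sqrt K$. The error is then at least $R^2/2\ge4$, which proves the first assertion.

Under the additional condition, (18) gives $0<g_f^+\le D\le16$. Then $|w^+|\le19$ by (14). Steps (b) do not increase $|w|$, so $|w|\le20$ throughout. By (17), $P$ grows by at most $40/K$ per iteration. □

Bertsekas's projected Newton method [2] holds fixed the variables that are at or near a bound and have positive gradient. It takes the Newton direction in the remaining variables and projects the step onto the bounds.

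**Corollary 1.** *Delete $\zeta$ from (13), let $K\ge9$, and start at $u=0$, $R=w=3$. With any step lengths in $(0,1]$ that do not increase $q$, the projected Newton method needs more than $\sqrt K/80$ iterations to halve the error.*

*Proof.* Suppose that $u=0$ and $2.5\le R\le3$. By (14), at least one $u_i$ is not held fixed, and each such variable has $d_i=-i$. The projection restores $u=0$ by adding $p_i=\alpha i$ to these variables; put $p_i=0$ for the others. In every case $|p_1-p_2|\ge\alpha$. As in (17), $\alpha\le2\sqrt{10/K}$. So $R$ decreases by at most $6\alpha\le38/\sqrt K$ per iteration. While $R\ge2.5$ the error exceeds 3, and initially it is at most 5. □

## 5. An upper bound with unlimited reflections

The behavior in Theorem 3 disappears when the whole reflective path is searched. No nondegeneracy assumption is needed.

**Theorem 5.** *Let the eigenvalues of $H$ lie in $[\mu,L]$, with $\mu>0$, and put $\kappa=L/\mu$. At every strictly feasible point $x$ of the bound-constrained problem,*

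$$q(x(1/\kappa))-q^*\le\Big(1-\frac1{\kappa(\kappa+2)}\Big)\big(q(x)-q^*\big).$$

*Hence global minimization along the reflective path halves the error in $O(\kappa^2)$ iterations, as long as the iterates are strictly feasible.*

*Proof.* Let $D=-g^Td=d^T(H+\Omega)d$. From $(t-x_i)_+\le t^2/(4x_i)$ we get

$$g^Tp(\alpha)\le\tfrac12\alpha^2d^T\Omega d.$$

Also $\|x(\alpha)-x\|\le\alpha\|d\|$. Therefore

$$q(x(\alpha))-q(x)\le-\alpha D+\tfrac12\alpha^2\big(d^T\Omega d+L\|d\|^2\big)\le-\alpha D+\tfrac12\alpha^2\kappa D.$$

For $\alpha=1/\kappa$, the decrease is at least $D/(2\kappa)$.

Let $x^*$ be the solution and $s=x^*-x$. Then $q(x)-q^*\le\sum_i(-g_is_i-\mu s_i^2/2)$. Each term is at most $g_i^2/(2\mu)$. If $\omega_i>0$, it is also at most $g_ix_i=g_i^2/\omega_i$. Hence

$$q(x)-q^*\le\Big(\frac\kappa2+1\Big)\sum_i\frac{g_i^2}{L+\omega_i}\le\Big(\frac\kappa2+1\Big)D.$$

The two estimates give the result. □

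## 6. Concluding remarks

The small iteration counts observed for interior Newton methods have no counterpart in the worst case. Under (A1)–(A3), the algorithms of [7] can be doubly exponential, and they can be slower than enumeration even on convex problems.

For strictly convex bound-constrained problems, Theorems 3 and 5 show that reflection does more than speed up the method in practice. Without a limit on the reflections, the iteration count is bounded in terms of the condition number and the relative accuracy. With any fixed limit, it is not. By Theorem 4, the dependence on the condition number remains polynomial rather than logarithmic.

Our bounds use chosen starting points and exact arithmetic. Sect. 4 does not cover two-dimensional subspace steps or deliberately small trust regions, and we make no claim about particular codes. We do not know whether the algorithms of [7] can be doubly exponential on convex problems. We have also not closed the gap between $\kappa$ and $\kappa^2$.

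## Appendix: The lower bounds for Algorithm Interior-Newton$_2$

The modified algorithm of [7] has additional parameters $\tau_1,\tau_2,\tau_3\in(0,1)$. At an iteration $k\ge1$ it may try the scaling $|\tilde X|$ in place of $X$, where $\tilde x$ is formed from $(x^k,w^{k-1})$. It computes $w$, $g$, $\psi$, $\Delta_g$ and $\alpha_g$ with this scaling. It discards them and performs the basic iteration if

$$\frac{\psi(\alpha_g\Delta_g)}{\psi(\Delta_g)}\le\min\Big(\tau_1,\ \tau_2\,\frac{r(x^k,w^{k-1})}{1+r(x^k,w^{k-1})}\Big). \tag{19}$$

**Theorem 6.** *Theorems 1 and 2 also hold for Algorithm Interior-Newton$_2$.*

*Proof.* We show by induction that (19) holds at each iterate considered in the proof of Theorem 1. The two algorithms then produce the same iterates. By (10), the right side of (19) is at least $cW^{-3}$.

Let $a_i\in\{x_i,1\}$ and $a_i'\in\{y_i,1\}$ be the trial scaling factors of $x_i$ and $y_i$. Put

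$$\tilde v_i=\frac{a_ia_i'}{a_i+a_i'}\in[v_i,\tfrac12],\qquad\Gamma=\sum_i\tilde v_ih_i^2.$$

The trial gradient steps are $d=-t\tilde Vh$, and their scaled length is $t\sqrt\Gamma$. The diagonal term of the trial model has coefficients at most $|h_i|/\tilde v_i$.

The component of $\nabla q(x^k)+A^Tw^{k-1}$ belonging to $x_0$ is a positive multiple of $1-x_0^{k-1}$. So $a_0=x_0$ and $x_0/2\le\tilde v_0\le x_0$. By Lemmas 1 and 2, $x_0\le W^{-B}$ throughout.

We claim that $\Gamma\ge cW^{-10}$. There are three cases.

1. During a crossing, $\Gamma\ge v_1h_1^2\ge\epsilon/8$.
2. At the first iterate of a wait, the coordinate that has just crossed had both of its variables above $\epsilon$ one iteration earlier. By (10), a step retains at least the fraction $1-\rho\ge cW^{-3}$ of every variable. So $\Gamma\ge c\epsilon W^{-3}$.
3. At the later iterates of a wait, $x^{k-1}$ and $x^k$ are within $\epsilon$ of the same vertex. Hence $w^{k-1}$ is within $O(W\epsilon)$ of the current multiplier in the moving coordinate. The variable that is leaving its bound gets the factor 1, so $\tilde v_1\ge1/3$.

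The claim gives $x_0W^{18}\le\Gamma$. Therefore the trial model is

$$\psi(-t\tilde Vh)=-t\Gamma+\tfrac12t^2E,\qquad|E|\le W\Gamma+\sum_i\tilde v_i|h_i|^3\le3W\Gamma.$$

Since $\Gamma\le2W^2$, the value $t=\min(\delta_l/2,1/3)/W$ lies in the trust region. This gives $|\psi(\Delta_g)|\ge c\Gamma/W$.

On the other hand, feasibility of $x_0$ restricts the truncated step to $t\le2W^{-6}$. Hence $|\psi(\alpha_g\Delta_g)|\le4W^{-6}\Gamma$. The left side of (19) is thus $O(W^{-5})$, and (19) holds for large $n$. □

## References

1. Anagnostides, I., Panageas, I., Patris, N., Sandholm, T. (2026): (Doubly) exponential lower bounds for follow the regularized leader in potential games. Preprint
2. Bertsekas, D.P. (1982): Projected Newton methods for optimization problems with simple constraints. SIAM J. Control Optim. **20**, 221–246
3. Branch, M.A., Coleman, T.F., Li, Y. (1999): A subspace, interior, and conjugate gradient method for large-scale bound-constrained minimization problems. SIAM J. Sci. Comput. **21**, 1–23
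4. Coleman, T.F., Li, Y. (1994): On the convergence of interior-reflective Newton methods for nonlinear minimization subject to bounds. Math. Program. **67**, 189–224
5. Coleman, T.F., Li, Y. (1996): An interior trust region approach for nonlinear minimization subject to bounds. SIAM J. Optim. **6**, 418–445
6. Coleman, T.F., Li, Y. (1996): A reflective Newton method for minimizing a quadratic function subject to bounds on some of the variables. SIAM J. Optim. **6**, 1040–1058
7. Coleman, T.F., Liu, J. (1999): An interior Newton method for quadratic programming. Math. Program. **85**, 491–523
8. Du, S.S., Jin, C., Lee, J.D., Jordan, M.I., Póczos, B., Singh, A. (2017): Gradient descent can take exponential time to escape saddle points. Advances in Neural Information Processing Systems **30**
9. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R. (2024): The complexity of computing KKT solutions of quadratic programs. STOC 2024; arXiv:2311.13738
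10. Gaunersdorfer, A. (1992): Time averages for heteroclinic attractors. SIAM J. Appl. Math. **52**, 1476–1489
11. Heinkenschloss, M., Ulbrich, M., Ulbrich, S. (1999): Superlinear and quadratic convergence of affine-scaling interior-point Newton methods for problems with simple bounds without strict complementarity assumption. Math. Program. **86**, 615–635
12. Klee, V., Minty, G.J. (1972): How good is the simplex algorithm? In: Shisha, O., ed., Inequalities III, pp. 159–175. Academic Press, New York
13. Kontogiannis, A., Pagourtzis, A., Panageas, I. (2026): The computational landscape of constrained cubic regularization and quadratic programming. arXiv:2612.28880
14. Megiddo, N., Shub, M. (1989): Boundary behavior of interior point algorithms in linear programming. Math. Oper. Res. **14**, 97–146
15. Michel, L., Scott, A. (2023): Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594
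16. Monien, B., Tscheuschner, T. (2010): On the power of nodes of degree four in the local max-cut problem. CIAC 2010, pp. 264–275
17. Tseng, P. (2004): Convergence properties of Dikin's affine scaling algorithm for nonconvex quadratic minimization. J. Global Optim. **30**, 285–300
18. Wächter, A., Biegler, L.T. (2000): Failure of global convergence for a class of interior point methods for nonlinear programming. Math. Program. **88**, 565–574
19. Ye, Y. (1992): On affine scaling algorithms for nonconvex quadratic programming. Math. Program. **56**, 285–300
20. Ye, Y. (1998): On the complexity of approximating a KKT point of quadratic programming. Math. Program. **80**, 195–211
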